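# BFGS directions in ZeroFPR: stable failure of superlinear convergence on strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** ZeroFPR accelerates forward-backward splitting by applying quasi-Newton updates to the fixed-point residual. It performs very well with BFGS, although the Jacobian of the residual is only similar to a symmetric positive definite matrix. We prove that this similarity does not imply superlinear convergence, even for almost all initial data. For every admissible ratio $\gamma L_f\in(0,1)$ there is a sum of two strongly convex quadratics on $\mathbb R^3$ on which ZeroFPR with BFGS converges linearly, and no faster, from an open set of initial points and matrices. All unit steps are accepted, no update is skipped, and the matrices stay well conditioned. The failure persists under linear perturbations of the cost and under uniformly small perturbations of the Hessians. It also affects the DFP and PSB updates, and for a smooth nonquadratic variant it occurs from the identity matrix. The proof constructs an attracting periodic orbit of the normalized iteration.

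The linear factor in these examples is small. We complement them with an upper bound of the same order, in terms of the asymmetry of the Jacobian. The bound holds for nondegenerate convex problems with monotone linesearch, when the asymmetry is below an absolute threshold.

## 1. Introduction

We consider the problem

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x) \tag{1.1}
$$

under the following standing hypothesis.

**Assumption 1** (Basic assumption).

1. $f$ is convex and has an $L_f$-Lipschitz gradient;
2. $g$ is proper, closed and convex;
3. $\varphi$ has a unique minimizer $x^\star$.

The algorithm we study is defined for nonconvex problems too. Since our main result is negative, convexity makes it stronger.

Forward-backward splitting (FBS) iterates $T_\gamma(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$. The ZeroFPR algorithm of Themelis, Stella and Patrinos [14] alternates this step with a quasi-Newton step for the residual $R_\gamma=\gamma^{-1}(\mathrm{id}-T_\gamma)$. It is globalized by the forward-backward envelope (FBE) of [9], and it needs only the oracle of FBS.

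Superlinear convergence is established in [14] for Broyden's update, whereas the best numerical results there come from BFGS and L-BFGS. The classical theory of BFGS [3, 4] requires a symmetric Jacobian, which $JR_\gamma(x^\star)$ generally is not. The authors of [14] suggest that the relevant property is similarity to a symmetric positive definite matrix, and they leave the explanation open. The same discrepancy is reported in [12]. The natural precise question is the following.

> *Does ZeroFPR with BFGS converge superlinearly to nondegenerate strong minimizers, at least for convex problems and almost all initial data?*

Later superlinear results for this family of methods use Broyden's update or impose a condition on the directions, such as that of Dennis and Moré [6]; see [1, 2, 13, 15]. The results for BFGS in [8, 11] apply the update to a symmetric object, namely the Hessian of $f$ or of the FBE. They do not decide the question.

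### 1.1. Contributions

We answer the question in the negative.

- **Failure on an open set.** For any prescribed $\gamma L_f\in(0,1)$, Theorem 4.1 gives strongly convex quadratics on $\mathbb R^3$ for which an open set of runs is not even R-superlinear. The linesearch and the curvature safeguard never intervene. The same holds for all $C^2$ problems with uniformly nearby Hessians. Thus neither a random initialization with full support nor a random linear perturbation of the cost yields almost sure superlinear convergence.
- **Other settings.** The failure occurs from $H_0=I$ for a smooth nonquadratic $g$, and in every dimension $n>3$ with an $\ell_1$ term. In dimension three it holds for the whole convex Broyden class and for the Powell symmetric Broyden (PSB) update.
- **The rate that remains.** Let $\varrho$ be the local factor of FBS and $\nu$ the measure of asymmetry defined in Section 5. For nondegenerate problems, monotone linesearch and small $\nu$, Theorem 5.1 bounds the R-factor by $(C\varrho\nu)^{1-C\nu^2}$, with $C$ absolute. Our examples attain this bound up to a constant factor.

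The parameters of the examples are chosen through nested limits and are not made explicit. The resulting linear factor is very small. We do not claim that the failure is typical, or that it is visible in floating-point arithmetic.

Periodic and self-similar counterexamples for quasi-Newton methods go back to Powell [10], Dai [5] and Mascarenhas [7], who treat nonconvex smooth minimization. Failure on nonsmooth convex functions is studied in [16]. Here the equation can be linear, with a Jacobian arbitrarily close to the identity. The main work is to prove that the periodic orbit *attracts*, which we do by separating time scales. The upper bound adapts the trace–determinant argument of Byrd and Nocedal [4].

### 1.2. Organization of the paper

Section 2 recalls the algorithm. Section 3 derives a limit model for symmetric updates and constructs an attracting orbit for it, with the computations deferred to Appendix A. Section 4 transfers the orbit to ZeroFPR. Section 5 proves the upper bound.

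## 2. Preliminaries

### 2.1. Notation

We write $[s]$ for the line spanned by $s\ne0$, regarded as a point of projective space. For $S\succeq0$ we set $\|x\|_S^2=\langle x,Sx\rangle$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. A fixed point of a smooth map is a *sink* if the Jacobian there has spectral radius less than one. For $s\neq0$ we let

$$
\mathcal U(p,s):=\frac{ps^\top+sp^\top}{\|s\|^2}-\frac{\langle p,s\rangle}{\|s\|^4}\,ss^\top .
$$

This symmetric matrix satisfies $\mathcal U(p,s)s=p$. It is unchanged when $p$ and $s$ are multiplied by the same nonzero scalar.

### 2.2. ZeroFPR with BFGS directions

The FBE is

$$
\varphi_\gamma(x)=\min_z\Big\{f(x)+\langle\nabla f(x),z-x\rangle+\tfrac1{2\gamma}\|z-x\|^2+g(z)\Big\}.
$$

**Algorithm** (ZeroFPR with BFGS [14]). Take $\gamma\in(0,1/L_f)$, $\beta,p_{\min}\in(0,1)$, $\sigma\in(0,\gamma\frac{1-\gamma L_f}2)$, a point $x^0$ and a symmetric $H_0\succ0$. Set $\bar\Phi_0=\varphi_\gamma(x^0)$ and repeat:

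1. Compute $\bar x^k=T_\gamma(x^k)$ and $r^k=R_\gamma(x^k)$. Stop if $r^k=0$.
2. Set $\bar r^k=R_\gamma(\bar x^k)$ and $d^k=-H_k\bar r^k$.
3. Set $x^{k+1}=\bar x^k+\tau_kd^k$, with the largest $\tau_k\in\{1,\beta,\beta^2,\dots\}$ such that $\varphi_\gamma(x^{k+1})\le\bar\Phi_k-\sigma\|r^k\|^2$.
4. Set $\bar\Phi_{k+1}=(1-p_k)\bar\Phi_k+p_k\varphi_\gamma(x^{k+1})$ for some $p_k\in[p_{\min},1]$.
5. Let $s=x^{k+1}-\bar x^k$, $y=R_\gamma(x^{k+1})-\bar r^k$ and $p=s-H_ky$. If $\langle s,y\rangle\le0$, keep $H_k$. Otherwise set

$$
H_{k+1}=H_k+\frac{ps^\top+sp^\top}{\langle s,y\rangle}-\frac{\langle p,y\rangle}{\langle s,y\rangle^2}\,ss^\top. \tag{2.1}
$$

The linesearch is *monotone* if $p_k\equiv1$. From [14, §§4–5] we use that $r^k\to0$, that all cluster points are fixed points of $T_\gamma$, and that

$$
\varphi_\gamma(\bar x^k)\le\varphi(\bar x^k)\le\varphi_\gamma(x^k)-\gamma\tfrac{1-\gamma L_f}{2}\|r^k\|^2\le\bar\Phi_k-\sigma\|r^k\|^2. \tag{2.2}
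$$

Assumption 1 makes the level sets of $\varphi$ bounded, so $x^k\to x^\star$.

Taking $z=x^\star$ in the FBE gives $\varphi_\gamma(x)\le\varphi(x^\star)+\frac1{2\gamma}\|x-x^\star\|^2$. Hence, for every admissible choice of the parameters,

$$
\tfrac1{2\gamma}\|\bar x^k+d^k-x^\star\|^2\le\varphi(\bar x^k)-\varphi(x^\star)\quad\Longrightarrow\quad\tau_k=1. \tag{2.3}
$$

## 3. A limit model for symmetric updates

### 3.1. The model

When $T_\gamma$ is a strong contraction, one iteration has a simple first-order form.

**Lemma 3.1** (One iteration). *Let $\gamma=1>L_f$, and let $\varphi$ be $1$-strongly convex with $x^\star=0$. Suppose that $T_\gamma$ is $c_0\varepsilon$-Lipschitz, that $H_k=I+\varepsilon C_k$ with $\|C_k\|\le c_0$, and that $\bar x^k\ne0$. If $\varepsilon$ is small enough, then $\tau_k=1$, the update is performed, and*

$$
\begin{aligned}
x^{k+1}&=T_\gamma(\bar x^k)-\varepsilon C_k\bar x^k+O(\varepsilon^2\|\bar x^k\|),\\
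C_{k+1}&=C_k+\mathcal U(x^{k+1}/\varepsilon,\bar x^k)+O(\varepsilon).
\end{aligned}\tag{3.1}
$$

*The threshold for $\varepsilon$ and the implied constants depend only on $c_0$.*

*Proof.* Expanding $\bar x^k-H_k(\bar x^k-T_\gamma(\bar x^k))$ shows that $\bar x^k+d^k$ has the expression claimed for $x^{k+1}$. Its norm is $O(\varepsilon\|\bar x^k\|)$, so $\tau_k=1$ by (2.3).

Both $s$ and $y$ equal $-\bar x^k+O(\varepsilon\|\bar x^k\|)$, so $\langle s,y\rangle>0$. Since $s=-H_k\bar r^k$,

$$
p=-H_kR_\gamma(x^{k+1})=-x^{k+1}+O(\varepsilon^2\|\bar x^k\|).
$$

Substitution in (2.1) concludes the proof. ∎

Suppose now that $T_\gamma=\varepsilon(D-\eta K)$, with $D\succ0$ symmetric and $K$ skew-symmetric, and write $C_k=D+\eta X_k$. As $\eta\to0$ and $\varepsilon/\eta\to0$, the evolution (3.1) of the pair $(X_k,[\bar x^k])$ tends to

$$
\Theta(X,[s]):=\big(X-\mathcal U(Es,s),\ [DEs]\big),\qquad E:=X+K. \tag{3.2}
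$$

Here $X$ is symmetric, and $\Theta$ is smooth wherever $Es\ne0$. The rest of this section proves the following result.

**Theorem 3.2** (Attracting orbit). *There are $3\times3$ matrices $D\succ0$, symmetric with simple eigenvalues, and $K\neq0$, skew-symmetric, such that $\Theta^6$ has a sink. Along its orbit $Es\ne0$, and the six directions $s$ span $\mathbb R^3$.*

### 3.2. The three-step map

Let $\lambda>0$ be large and $h>0$ small, with $\lambda$ chosen first. Put

$$
e_1=\begin{pmatrix}1\\0\end{pmatrix},\quad a=\begin{pmatrix}1\\-1\end{pmatrix},\quad v=\begin{pmatrix}1\\1\end{pmatrix},\quad \Lambda=\begin{pmatrix}1&1\\1&2\end{pmatrix},
$$

$$
D=\begin{pmatrix}1&0\\0&h\lambda\Lambda\end{pmatrix},\qquad
2K=\begin{pmatrix}0&1&-1\\-1&0&-\sqrt h\\1&\sqrt h&0\end{pmatrix}.
$$

We represent directions as $s=(1,\sqrt h\,\xi)$ with $\xi\in\mathbb R^2$. After any step of (3.2), the matrix $E$ annihilates the previous direction $(1,\sqrt h\,\xi^-)$. Together with $E-E^\top=2K$, this gives

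$$
E=\begin{pmatrix}-\sqrt h\,\langle a-hY\xi^-,\xi^-\rangle&(a-hY\xi^-)^\top\\-hY\xi^-&\sqrt h\,Y\end{pmatrix},\qquad Y_{21}-Y_{12}=1.
$$

In the seven variables $(\xi^-,\xi,Y)$, the map $\Theta$ is exactly $(\xi^-,\xi,Y)\mapsto(\xi,\xi^+,Y^+)$, where

$$
\begin{gathered}
\Delta=\xi-\xi^-,\qquad \rho=\langle a-hY\xi^-,\Delta\rangle,\qquad \zeta=Y\Delta/\rho,\qquad \xi^+=h\lambda\Lambda\zeta,\\
Y^+=Y-h\rho\,\frac{\zeta\xi^\top+\xi\zeta^\top}{1+h\|\xi\|^2}+h\rho\,\frac{1+h\langle\xi,\zeta\rangle}{(1+h\|\xi\|^2)^2}\,\xi\xi^\top .
\end{gathered}\tag{3.3}
$$

Indeed, $Es=\sqrt h\,\rho\,(1,\sqrt h\,\zeta)$. The map $\Theta$ factors smoothly through these variables. Therefore a periodic orbit has the same nonzero multipliers for (3.2) and for (3.3).

The orbit we seek repeats a pattern of three steps: one point $\xi$ of size one, followed by two nearly equal points of size $h$. To resolve this pattern we use coordinates $(\alpha,\omega,t,u,\chi,b,m)$. With $c:=1-2m$ and $w:=e_1+h\lambda t\,v$, they are defined by

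$$
\begin{gathered}
Y_{22}=m,\qquad Y_{21}=h\lambda(b+c),\qquad Y_{11}=c-3Y_{21}-h\lambda mu,\\
\xi^-=h\lambda\Lambda Yw+h^2\lambda\begin{pmatrix}\chi\\c^2\omega\end{pmatrix},\qquad \xi=\xi^-+\alpha w.
\end{gathered}\tag{3.4}
$$

For $h>0$ these are smooth coordinates wherever $\alpha,m,c\ne0$.

**Lemma 3.3** (Three steps). *Consider the open set where $\alpha$, $\alpha-c$, $m$, $c$ and*

$$
\mathcal N:=\frac{(\alpha-m)t-b}{m(\alpha-c)}+\frac{c^2\omega}{\alpha^2(\alpha-c)^2}
$$

*are nonzero. On this set, the third iterate of (3.3) in the coordinates (3.4) extends analytically to $h=0$, and*

$$
\begin{aligned}
\alpha^+&=1/\mathcal N+O(h), & \omega^+&=\alpha+O(h),\\
u^+&=u-\frac{\alpha^2(\alpha-2c)}{\lambda m}+O(h), & t^+&=u^+ +O(h),\\
\chi^+&=\alpha c^2+\lambda m(t^+-t)+O(h),
\end{aligned}
$$

$$
\begin{aligned}
b^+&=b+h\,\alpha^2\big((\alpha-c-m)t-b\big)+O(h^2),\\
m^+&=m+h^3\lambda^2\alpha^2t\big((\alpha-2m)t-2b\big)+O(h^4).
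\end{aligned}
$$

*For small $h>0$, locally uniformly on this set, $\rho\ne0$ at each of the three steps and the three directions used are linearly independent.*

*Proof.* See Appendix A.1. ∎

### 3.3. A scalar recurrence

Freeze $t,b,m$ and measure $\alpha$ and $\omega$ in units of $c$. At $h=0$, the first two equations of Lemma 3.3 become

$$
\frac1{\alpha_{j+1}}=\mu_0+\frac{\mu_1}{\alpha_j-1}+\frac{\alpha_{j-1}}{\alpha_j^2(\alpha_j-1)^2}, \tag{3.5}
$$

with

$$
\mu_0=\frac{ct}m,\qquad\mu_1=\frac{(c-m)t-b}m. \tag{3.6}
$$

**Lemma 3.4** (A balanced two-cycle). *For some $\mu_0^\star$ and $\mu_1=0$, recurrence (3.5) has a two-cycle $(\hat\alpha_1,\hat\alpha_2)$, with $\hat\alpha_1>2$ and $\hat\alpha_2<0$, such that:*

1. *the cycle is a sink of the two-step map, and so continues analytically to nearby $(\mu_0,\mu_1)$;*
2. *the function $\Sigma(\mu_0,\mu_1):=\sum_{i=1}^2\hat\alpha_i^2(\hat\alpha_i-2)$ vanishes at $(\mu_0^\star,0)$, and its partial derivatives $\Sigma_0,\Sigma_1$ are positive there;*
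3. *at $(\mu_0^\star,0)$,*
$$
\hat m:=\frac{\hat\alpha_1\hat\alpha_2(\hat\alpha_1+\hat\alpha_2)}{2(\hat\alpha_1^2+\hat\alpha_2^2)}\in\big(-\tfrac13,0\big).
$$

*Proof.* See Appendix A.2. ∎

### 3.4. Construction of the orbit

We use an elementary form of the standard separation of time scales.

**Lemma 3.5** (Time scales). *Let $Z,F,G$ be analytic in $(z,b,m,h)$, with $b$ and $m$ scalar. Suppose that $Z=z$ and $F=G=0$ at some point with $h=0$, and that at this point:*

1. *$\partial_zZ$ has spectral radius less than one;*
2. *after $z$ is eliminated by $Z=z$, the derivative $F'$ of $F$ in $b$ is negative;*
3. *after $(z,b)$ is eliminated by $Z=z$ and $F=0$, the derivative $G'$ of $G$ in $m$ is negative.*

*Then $(z,b,m)\mapsto(Z,\ b+hF,\ m+h^3G)$ has a nearby sink for all small $h>0$. The same holds if $m$ and $G$ are absent.*

*Proof.* The Jacobian of $(Z-z,F,G)$ has determinant $\det(\partial_zZ-I)F'G'\ne0$. Hence its zero continues to small $h$. Let $\mathcal A_h$ be this Jacobian at the continued zero. The Jacobian of the map is $I+\operatorname{diag}(I,h,h^3)\mathcal A_h$, and all but two of its eigenvalues tend to those of $\partial_zZ$.

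The numbers $1+hq$ and $1+h^3q$ are eigenvalues precisely when $q$ is a root of

$$
\det\!\big(\operatorname{diag}(I,1,h^2)\mathcal A_h-q\operatorname{diag}(hI,1,1)\big)
\quad\text{and}\quad
\det\!\big(\mathcal A_h-q\operatorname{diag}(h^3I,h^2,1)\big),
$$

respectively. These polynomials converge to nonzero multiples of $q(F'-q)$ and $G'-q$. The remaining eigenvalues are therefore $1+h(F'+o(1))$ and $1+h^3(G'+o(1))$. Both lie inside the unit circle. If $m$ is absent, delete the last row and column. ∎

*Proof of Theorem 3.2.* Compose the map of Lemma 3.3 with itself. We apply Lemma 3.5 with $z=(\alpha,\omega,t,u,\chi)$.

At $h=0$ we have $t^+=u^+$, and $\chi$ influences no variable. For fixed points and nonzero eigenvalues of the $z$-map, it thus suffices to consider $(\alpha,\omega,t)$ with $u=t$.

Let $(\alpha_1,t_1)$ and $(\alpha_2,t_2)$ be the values at the start of the two passes. To leading order, $t$, $b$ and $m$ change over both passes by $-F_1/(\lambda m)$, $hF_2$ and $h^3\lambda^2F_3$, where

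$$
\begin{gathered}
F_1=\sum_i\alpha_i^2(\alpha_i-2c),\qquad F_2=\sum_i\alpha_i^2\big((\alpha_i-c-m)t_i-b\big),\\
F_3=\sum_i\alpha_i^2t_i\big((\alpha_i-2m)t_i-2b\big).
\end{gathered}
$$

We work near $m_\star:=\hat m/(1+2\hat m)<0$, where $c>0>m$.

*The variable $t$.* At $1/\lambda=0$ we have $t_1=t_2=t$. Eliminating $(\alpha,\omega)$ by Lemma 3.4 gives $\alpha_i=c\hat\alpha_i$ and

$$
F_1=c^3\Sigma(\mu_0,\mu_1),\qquad F_2=tF_1+m\mu_1(\alpha_1^2+\alpha_2^2).
$$

For each $m$ near $m_\star$, both vanish at the pair $(t,b)$ which corresponds under (3.6) to $(\mu_0^\star,0)$. At that pair,

$$
\partial_t(-F_1/m)=-\frac{c^3}{m^2}\big(c\Sigma_0+(c-m)\Sigma_1\big)<0 .
$$

Lemma 3.5, with small parameter $1/\lambda$ and the single slow variable $t$, shows that the $z$-map has a sink for large $\lambda$.

*The variable $b$.* Along $F_1=0$, at the same pair, (3.6) gives

$$
\frac{dF_2}{db}=-(\alpha_1^2+\alpha_2^2)\,\frac{c\Sigma_0}{c\Sigma_0+(c-m)\Sigma_1}<0 .
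$$

By the implicit function theorem, the cycle equations for $(\alpha,\omega)$ together with $F_1=F_2=0$ determine $(\alpha,\omega,t,b)$ analytically in $(m,1/\lambda)$. The last inequality persists for large $\lambda$.

*The variable $m$.* Let $\mathbb E$ denote the average over $i=1,2$ with weights proportional to $\alpha_i^2$. The equations $F_1=F_2=0$ read

$$
\mathbb E\alpha=2c,\qquad b=\mathbb E[\alpha t]-(c+m)\mathbb Et.
$$

Substituting them in $F_3$ yields

$$
\begin{aligned}
F_3&=(\alpha_1^2+\alpha_2^2)\,\mathbb E\big[(\alpha-2m)(t-\mathbb Et)^2\big]\\
&=\frac{2\alpha_1^2\alpha_2^2(t_1-t_2)^2}{\alpha_1^2+\alpha_2^2}\left(\frac{\alpha_1\alpha_2(\alpha_1+\alpha_2)}{2(\alpha_1^2+\alpha_2^2)}-m\right).
\end{aligned}
$$

For large finite $\lambda$ the prefactor is positive, because $t_1-t_2=\alpha_1^2(\alpha_1-2c)/(\lambda m)\neq0$. The expression in parentheses is analytic in $(m,1/\lambda)$. At $1/\lambda=0$ it equals $\hat m-(1+2\hat m)m$, which vanishes at $m_\star$ with negative slope. So for large $\lambda$ the reduced function $F_3$ has a zero near $m_\star$ with negative derivative.

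Fix such a $\lambda$. Both passes lie in the open set of Lemma 3.3, and all hypotheses of Lemma 3.5 hold. We obtain a sink for small $h>0$. The eigenvalues $1$ and $h\lambda(3\pm\sqrt5)/2$ of $D$ are then distinct. The remaining claims follow from the last assertion of Lemma 3.3. ∎

## 4. Stable linear convergence of ZeroFPR

We call a run *strictly linear* if the following hold:

- at every iteration $\tau_k=1$, the update is performed, and $\frac12I\preceq H_k\preceq2I$;
- for some $\varrho_0>0$ and all large $k$,
$$
0<\varrho_0\|x^k-x^\star\|\le\|x^{k+1}-x^\star\|\le\tfrac12\|x^k-x^\star\|.
$$

Such a run is neither Q-superlinear nor R-superlinear.

**Theorem 4.1** (Stable failure of superlinear convergence). *Let $\gamma=1$ and $\theta\in(0,1)$. There are strongly convex quadratic forms $f,g$ on $\mathbb R^3$, with $L_f=\theta$, such that the following hold for ZeroFPR with BFGS and all admissible linesearch parameters.*

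1. *There are a nonempty open cone $\mathcal C$, a nonempty open set $\mathcal H$ of symmetric positive definite matrices, and $\delta>0$ with the following property. Let $\tilde f,\tilde g\in C^2$ have Hessians everywhere within $\delta$ of those of $f,g$, and let $x^\star$ minimize $\tilde f+\tilde g$. Then every run on $\tilde f+\tilde g$ with $x^0\in x^\star+\mathcal C$ and $H_0\in\mathcal H$ is strictly linear.*
2. *There is a strongly convex $\tilde g\in C^\infty$, equal to $g$ near $0$, such that the run on $f+\tilde g$ with $H_0=I$ is strictly linear for all $x^0$ in a nonempty open set.*
3. *For every $n>3$, consider the smooth term $f(x)+\frac\theta2\|z\|^2$ and the nonsmooth term $g(x)+\|z\|_1$ on $\mathbb R^3\times\mathbb R^{n-3}$. The run is strictly linear for a nonempty open set of initial points and matrices.*

*Proof.* **The problem.** Take $D$ and $K$ from Theorem 3.2. Let $\eta>0$ be small and $0<\varepsilon\le\eta^2$. Since $D$ has simple positive eigenvalues,

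$$
M:=D-\eta K=VD'V^{-1},
$$

with $D'\succ0$ diagonal and $V$ within $O(\eta)$ of an orthogonal matrix. Put

$$
Q=qV^{-\top}V^{-1},\qquad P=q^{-1}VD'V^\top,
$$

where $q>0$ is chosen so that $\lambda_{\min}(Q)=1-\theta$. Then $PQ=M$ and $Q=(1-\theta)I+O(\eta)\prec I$. Define

$$
f(x)=\tfrac12\langle x,(I-Q)x\rangle,\qquad g(x)=\tfrac12\langle x,(\varepsilon^{-1}P^{-1}-I)x\rangle .
$$

Both functions are strongly convex, and $g$ has modulus at least one. Moreover $L_f=\theta$ and $T_\gamma=\varepsilon M$.

**Claim 1.** The orbit of Theorem 3.2 has arbitrarily small compact neighborhoods $\mathcal K$ with $\Theta(\mathcal K)\subset\operatorname{int}\mathcal K$. Fix one, independently of $\eta$ and $\varepsilon$, such that:

- $\|Es\|\asymp\|s\|$ on $\mathcal K$;
- any six consecutive directions of a $\Theta$-orbit in $\mathcal K$ span $\mathbb R^3$.

Translate $x^\star$ to the origin. The Jacobian of $T_\gamma$ has the form $(I+\nabla^2\tilde g)^{-1}(I-\nabla^2\tilde f)$. Hence $T_\gamma-\varepsilon M$ is $\varepsilon^2$-Lipschitz for small $\delta$, and Lemma 3.1 applies.

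Write $H_k=I+\varepsilon(D+\eta X_k)$ and suppose that $(X_k,[\bar x^k])\in\mathcal K$. With $E_k=X_k+K$, and using $\varepsilon/\eta\le\eta$, formula (3.1) gives

$$
\begin{aligned}
x^{k+1}&=-\varepsilon\eta\big(E_k\bar x^k+O(\eta\|\bar x^k\|)\big),\\
X_{k+1}&=X_k-\mathcal U(E_k\bar x^k,\bar x^k)+O(\eta),\\
\bar x^{k+1}&=\varepsilon\big(Dx^{k+1}+O(\eta\|x^{k+1}\|)\big).
\end{aligned}\tag{4.1}
$$

The constants depend only on $D$, $K$ and $\mathcal K$. The next state is thus within $O(\eta)$ of $\Theta(X_k,[\bar x^k])$, and it belongs to $\mathcal K$ when $\eta$ is small. By induction the state never leaves $\mathcal K$, and

$$
\|x^{k+1}\|\asymp\varepsilon\eta\|\bar x^k\|\asymp\varepsilon^2\eta\|x^k\|. \tag{4.2}
$$

So the run is strictly linear.

To start the induction, let $(X_\star,[s_\star])$ be a point of the periodic orbit. Take for $\mathcal H$ a small neighborhood of $I+\varepsilon(D+\eta X_\star)$, and for $\mathcal C$ a narrow open cone around $M^{-1}s_\star$.

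**Claim 2.** We fix $\eta$, and modify $g$ away from $0$ so that three iterations lead into $\mathcal K$. Let $C_\star=D+\eta X_\star$. Since $\eta$ is small, $\langle Qs,C_\star s\rangle>0$ for all $s\ne0$.

Given vectors $s_0,\dots,s_3$, set $C_0=0$, $u_0=s_0$, and

$$
u_{k+1}=(C_\star-C_k)s_k,\qquad C_{k+1}=C_k+\mathcal U(u_{k+1},s_k),\qquad k=0,1,2.
$$

If $s_0,s_1,s_2$ are orthonormal eigenvectors of $C_\star$ and $s_3=s_\star$, then all $u_k\ne0$ and $C_3=C_\star$. Perturb $s_1,s_2,s_3$ slightly, in this order, and change their signs if necessary. We obtain

$$
\langle Qu_k,s_k\rangle>0\quad(0\le k\le3),\qquad \big((C_3-D)/\eta,[s_3]\big)\in\operatorname{int}\mathcal K.
$$

A vector can be mapped by a symmetric positive definite matrix to any vector with which it has positive inner product. So there are symmetric $P_0,\dots,P_6\succ0$, independent of $\varepsilon$, such that

$$
P_{2k}Qu_k=s_k\quad(0\le k\le3),\qquad P_{2k+1}Qs_k=C_\star s_k\quad(0\le k\le2).
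$$

Choose a smooth path $\hat P(t)$ of symmetric positive definite matrices which equals $P_0$ for $t\le0$, equals $P_i$ for $|t-i|\le\frac13$, and equals $P$ for $t\ge7-\frac13$. Let

$$
\pi(z)=\tfrac12\Big\langle z,\hat P\Big(\tfrac{\log\|z\|}{\log\varepsilon}\Big)z\Big\rangle,\qquad \tilde g=(\varepsilon\pi)^*-\tfrac12\|\cdot\|^2,
$$

where $\pi(0)=0$ and $^*$ denotes convex conjugation. The function $\pi$ is quadratic near $0$, and $\nabla^2\pi=\hat P+O(1/|\log\varepsilon|)$ uniformly. For small $\varepsilon$, therefore, $\tilde g$ is smooth and $1$-strongly convex, it agrees with $g$ near $0$, and $\operatorname{prox}_{\tilde g}=\varepsilon\nabla\pi$.

Start from $x^0=u_0$ and $H_0=I$. At points of size $\asymp\varepsilon^i$, $0\le i\le6$, we have $T_\gamma=\varepsilon P_iQ$. Lemma 3.1 then gives, inductively for $k\le3$,

$$
x^k=\varepsilon^{2k}(u_k+O(\varepsilon)),\quad \bar x^k=\varepsilon^{2k+1}(s_k+O(\varepsilon)),\quad H_k=I+\varepsilon C_k+O(\varepsilon^2).
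$$

For small $\varepsilon$ the state at $k=3$ lies in $\operatorname{int}\mathcal K$. From $\bar x^3$ onwards, $T_\gamma$ is evaluated only in a ball where it equals $\varepsilon M$, so (4.1) and (4.2) apply. By continuity of the first three unit steps, the same is true for all $x^0$ near $u_0$.

**Claim 3.** For $\|z\|_\infty\le1$ the forward-backward map is $(x,z)\mapsto(\varepsilon Mx,0)$. Partition $H$, $s$, $y$ and $p$ accordingly. Suppose that the first block and $[\bar x^k]$ define a state in $\mathcal K$, that $\|\bar x^k\|\le1$, and that

$$
\|H_{21}\|\le\varepsilon^2,\qquad\|H_{22}-I\|\le\varepsilon .
$$

The unit step is accepted by (2.3). Its components satisfy

$$
y_2=s_2=O(\|H_{21}\|\,\|s\|),\qquad p_2=-H_{21}s_1+O(\varepsilon\|H_{21}\|\,\|s\|).
$$

Let $\Pi_k$ be the orthogonal projector of $\mathbb R^3$ onto $(\bar x^k)^\perp$. Then (2.1) yields

$$
H_{21}^+=H_{21}\Pi_k+O(\varepsilon\|H_{21}\|),\qquad H_{22}^+=H_{22}+O(\|H_{21}\|^2).
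$$

The update of $H_{11}$ differs from the three-dimensional one by $O(\|H_{21}\|^2)$. Hence (4.1) still holds for the first block.

By the spanning property and compactness of $\mathcal K$, for small $\eta$ every product of six consecutive projectors $\Pi_k$ has norm bounded away from one. Thus $H_{21}$ decays geometrically, and the total change of $H_{22}$ is of the order of the initial $\|H_{21}\|^2$.

The assumed bounds therefore hold forever if initially $H_{11}\in\mathcal H$, $\|H_{21}\|<\varepsilon^3$, $\|H_{22}-I\|<\varepsilon/2$, and $(x^0,z^0)$ is small with $x^0\in\mathcal C$. Finally, $\|z^{k+1}\|=O(\varepsilon^2\|\bar x^k\|)=O(\eta\|x^{k+1}\|)$, so (4.2) holds for the full iterate when $k\ge1$. ∎

**Remark 4.2** (Other symmetric updates). Claims 1 and 2 use the update only through (3.1). In the setting of Lemma 3.1, the DFP matrix differs from the BFGS matrix by $-\langle y,Hy\rangle ww^\top$, where

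$$
w=\frac s{\langle s,y\rangle}-\frac{Hy}{\langle y,Hy\rangle}=O(\varepsilon/\|s\|).
$$

This difference is $O(\varepsilon^2)$. The PSB update of $B=H^{-1}$ is $B^+=B+\mathcal U(-Bp,s)$, whose inverse is $H+\mathcal U(p,s)+O(\varepsilon^2)$. Both claims therefore hold for DFP, for the convex Broyden class and for PSB. The argument does not cover SR1 or limited-memory updates.

**Remark 4.3** (Genericity). Linear perturbations do not change Hessians. Claim 1 thus applies to $f+g-\langle v,\cdot\rangle$ for *every* $v\in\mathbb R^3$. It also provides starting points arbitrarily close to the solution.

## 5. An upper bound on the rate

In this section $x^\star$ is a strong minimizer satisfying the strict second-order assumption of [14]. This is what we mean by *nondegenerate*. We need only the following consequences [14, Thms. 4.10 and 4.11].

- The map $\gamma R_\gamma$ is strictly differentiable at $x^\star$ with Jacobian $J=I-PQ$. Here $Q=I-\gamma\nabla^2f(x^\star)$, and $P$ is the symmetric Jacobian of the proximal map, so $0\preceq P\preceq I$.
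- With $G:=QJ\succ0$, we have $\varphi_\gamma(x)-\varphi(x^\star)=\frac{1+o(1)}{2\gamma}\|x-x^\star\|_G^2$.

Let $\varrho<1$ be the spectral radius of $PQ$, and let $S=\frac12(J+J^\top)$, which is shown below to be positive definite. Define

$$
\kappa=\|S^{-1/2}(J-S)S^{-1/2}\|,\qquad \Gamma=\operatorname{cond}(S^{-1/2}GS^{-1/2}),\qquad\nu=\kappa\sqrt\Gamma .
$$

**Theorem 5.1** (Rate in terms of asymmetry). *There is an absolute constant $C\ge1$ such that, in this setting and if $C\nu\le\frac12$, every nonterminating run of ZeroFPR with BFGS and monotone linesearch satisfies*

$$
\limsup_{k\to\infty}\|x^k-x^\star\|^{1/k}\le(C\varrho\nu)^{1-C\nu^2}.
$$

*Moreover, $\nu^2\le27\gamma L_f/(1-\gamma L_f)$ always holds.*

*Proof.* Rescale so that $\gamma=1$, and let $\theta=L_f$.

*The bound on $\nu$.* Put $A=I-Q$, $B=I-P$ and $N=A+B$. Then $J=N-BA$, and

$$
|\langle x,BAz\rangle|\le\sqrt\theta\,\|x\|_B\|z\|_A .
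$$

It follows that $\frac12N\preceq S\preceq\frac32N$ and $|\langle x,(J-S)z\rangle|\le\frac{\sqrt\theta}2\|x\|_N\|z\|_N$.

Also $G=QA+QBQ$ and $\big|\|Qx\|_B-\|x\|_B\big|\le\|x\|_A$, whence $\frac{1-\theta}3N\preceq G\preceq3N$. Thus $S\succ0$, $\kappa\le\sqrt\theta$ and $\Gamma\le27/(1-\theta)$.

*The potential.* Strict differentiability gives $y=Js+o(\|s\|)$, so eventually no update is skipped. Let $W=J^{-\top}SJ^{-1}$ and

$$
\psi_k=\operatorname{tr}(WH_k^{-1})-\log\det(WH_k^{-1})\ge n .
$$

Put $e=J^{-1}\bar r^k$ and $d=d^k$, and scale both by the same factor so that $\|e\|_S=1$. Write $-d=\xi e+z$, with $z$ orthogonal to $e$ in the inner product of $S$. Then

$$
a:=\langle d,H_k^{-1}d\rangle=\xi+\kappa'\|z\|_S>0\quad\text{for some }|\kappa'|\le\kappa .
$$

Let $b=(\|z\|_S-\kappa'\xi)/a$, so that $\|d\|_S^2=a^2(1+b^2)/(1+\kappa'^2)$. The trace and determinant formulas for BFGS give

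$$
\psi_{k+1}-\psi_k=1-\frac1a+\log\frac a{\|d\|_S^2}+o(1)\le\kappa^2-\ell_k+o(1),
$$

where

$$
\ell_k:=\Big(\frac1a-1+\log a\Big)+\log(1+b^2)\ge0 .
$$

Since $\psi_k$ is bounded below, the averages of $\ell_k$ have upper limit at most $\kappa^2$.

*Good iterations.* Call $k$ good if $\ell_k\le c_1/\Gamma$, where $c_1$ is a small absolute constant. The other indices have upper density at most $\nu^2/c_1$.

For good $k$ we have $|a-1|+|b|=O(\sqrt{\ell_k})$. The identities

$$
\xi=\frac{a(1-\kappa'b)}{1+\kappa'^2},\qquad\|z\|_S=\frac{a(\kappa'+b)}{1+\kappa'^2}
$$

then give $\|e+d\|_S\le C_1(\sqrt{\ell_k}+\kappa)$, with $C_1$ absolute. Since $J^{-1}\bar r^k=\bar x^k-x^\star+o(\|\bar x^k-x^\star\|)$, we get

$$
\|\bar x^k+d^k-x^\star\|_G\le\big(C_1\sqrt\Gamma(\sqrt{\ell_k}+\kappa)+o(1)\big)\|\bar x^k-x^\star\|_G .
$$

Choose $c_1$ small and $C$ large so that this factor is at most $\frac12+o(1)$. For large good $k$ we then have $\varphi_\gamma(\bar x^k+d^k)\le\varphi_\gamma(\bar x^k)$, and $\tau_k=1$ by (2.2).

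The matrix $PQ$ is self-adjoint for the inner product of $G$, so $\|\bar x^k-x^\star\|_G\le(\varrho+o(1))\|x^k-x^\star\|_G$. Hence a good iteration multiplies $(\varphi_\gamma(x^k)-\varphi(x^\star))^{1/2}$ by at most

$$
C_1\varrho\sqrt\Gamma(\sqrt{\ell_k}+\kappa)+o(1).
$$

By monotonicity, no iteration increases this quantity.

Take $C\ge\max\{3C_1,1/c_1\}$. Good iterations have lower density at least $1-C\nu^2\ge\frac34$. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities, the geometric mean of their factors is at most $3C_1\varrho\nu+o(1)$. The claim follows. ∎

**Remark 5.2** (Conditioning and sharpness). Suppose that $\gamma L_f$ is below an absolute threshold. Then Theorem 5.1 bounds the asymptotic factor by $O(\sqrt{\gamma L_f})$, regardless of the dimension and the conditioning of the problem.

In the quadratic examples of Theorem 4.1 with $\varepsilon=\eta^2$, we have $\varrho\asymp\varepsilon$, $\kappa\asymp\varepsilon\eta$ and $\Gamma\to1$ as $\eta\to0$. The bound is then of order $\varepsilon^2\eta$. By (4.2), this order is attained on an open set of initial data.

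## 6. Conclusions

Similarity of the Jacobian to a symmetric positive definite matrix does not make BFGS superlinearly convergent in ZeroFPR. Convexity, smoothness, good conditioning and generic initial data do not repair this, because the normalized iteration can have an attracting periodic orbit. For nondegenerate convex problems with small asymmetry and monotone linesearch, BFGS still guarantees an asymptotic factor that is independent of the conditioning, and the examples attain its order.

It remains open whether a stable failure exists for convex problems in dimension two, and whether a conditioning-free factor holds for $\gamma$ close to $1/L_f$.

## Appendix A. Proofs of Section 3

### A.1. Proof of Lemma 3.3

All quantities are rational in $h$ and the coordinates. Here $O(h^j)$ means $h^j$ times a function analytic at $h=0$.

Write $\xi^{(0)}=\xi^-$, $\xi^{(1)}=\xi$ and $Y^{(1)}=Y$. Step $i$ uses $(\xi^{(i-1)},\xi^{(i)},Y^{(i)})$ and produces $\rho^{(i)}$, $\zeta^{(i)}$, $\xi^{(i+1)}$ and $Y^{(i+1)}$. Subscripts denote components. We use

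$$
\langle a,w\rangle=1,\qquad \Lambda e_1=v,\qquad \langle a,\Lambda x\rangle=-x_2 .
$$

With $z=Yw$ and $\psi=b+mt$, definition (3.4) gives

$$
\begin{aligned}
z&=\big(c+O(h),\ h\lambda(c+\psi)+O(h^2)\big), & \xi^{(0)}&=h\lambda c\,v+O(h^2),\\
\xi&=\big(\alpha+O(h),\ h\lambda(c+\alpha t)+O(h^2)\big), & \Lambda Yv&=\big(-m+O(h),\ -h\lambda mu\big).
\end{aligned}\tag{A.1}
$$

*First step.* We have $\rho^{(1)}=\alpha+O(h^2)$ and $\zeta^{(1)}=(1+O(h^2))z$. Hence

$$
x:=\xi^{(2)}-\xi^{(0)}=-h^2\lambda(\chi,\ c^2\omega)+O(h^3),
$$

and, with scalar remainders,

$$
Y^{(2)}-Y=-h\alpha(1+O(h))(z\xi^\top+\xi z^\top)+h\alpha(1+O(h))\xi\xi^\top. \tag{A.2}
$$

*Second step.* Now $\Delta=-(\alpha w-x)$. By (A.2), again with scalar remainders,

$$
Y^{(2)}w=\big(1-h\alpha^2+O(h^2)\big)z+\big(h\alpha(\alpha-c)+O(h^2)\big)\xi,
$$

$$
\langle a-hY^{(2)}\xi,w\rangle=1-h\alpha c+O(h^2).
$$

Dividing, and accounting for $x=O(h^2)$ to first order, we find that $\delta:=\zeta^{(2)}-\zeta^{(1)}$ equals

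$$
\big(h\alpha(\alpha-c)+O(h^2)\big)\xi-\big(h\alpha(\alpha-c)+O(h^2)\big)z-\frac{Yx-\langle a,x\rangle z}\alpha+O(h^3).
$$

Since $\xi_2$, $z_2$ and $Y_{21}$ are $O(h)$, this gives

$$
\begin{aligned}
\delta_1&=h\alpha(\alpha-c)^2+O(h^2),\\
\delta_2&=h^2\lambda\Big(\alpha(\alpha-c)(\alpha t-\psi)+\frac{mc^2\omega}\alpha\Big)+O(h^3)\\
&=h^2\lambda m\alpha(\alpha-c)^2\mathcal N+O(h^3).
\end{aligned}\tag{A.3}
$$

The points $\xi^{(2)}$ and $\xi^{(3)}$ have the same expansion as $\xi^{(0)}$ in (A.1), and $\zeta^{(2)}$ has the same expansion as $z$. Also $\rho^{(2)}=-\alpha+O(h)$. The leading increments of $Y$ are therefore as follows, each with an error of one higher order in $h$.

| entry | order | first step | second step | sum |
|---|---|---|---|---|
| $11$ | $h$ | $\alpha^2(\alpha-2c)$ | $0$ | $\alpha^2(\alpha-2c)$ |
| $21$ | $h^2\lambda$ | $\alpha[(\alpha-c)(c+\alpha t)-\alpha(c+\psi)]$ | $\alpha c^2$ | $\alpha^2[(\alpha-c)t-\psi]$ |
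| $22$ | $h^3\lambda^2$ | $\alpha(c+\alpha t)(\alpha t-c-2\psi)$ | $\alpha c(c+2\psi)$ | $\alpha^2t(\alpha t-2\psi)$ |

*Third step.* Here $\Delta=h\lambda\Lambda\delta=O(h^2)$, and

$$
\langle a,\Delta\rangle=-h\lambda\delta_2,\qquad \rho^{(3)}=-h\lambda\delta_2+O(h^4),\qquad \Delta_2=h\lambda\delta_1+O(h^3).
$$

By (A.3), $\rho^{(3)}$ is exactly of order $h^3$. Since $\rho^{(3)}\zeta^{(3)}=Y^{(3)}\Delta=O(h^2)$ and $\xi^{(3)}=O(h)$, this step changes $Y$ by $O(h^4)$. The formulas for $u^+$, $b^+$ and $m^+$ now follow from the table and (3.4).

Decompose $\Delta=\langle a,\Delta\rangle e_1+\Delta_2v$. Then

$$
\xi^{(4)}=h\lambda\frac{\langle a,\Delta\rangle}{\rho^{(3)}}\Lambda Y^{(3)}e_1+\frac{h\lambda\Delta_2}{\rho^{(3)}}\Lambda Y^{(3)}v .
$$

The first term is $\xi^{(3)}+O(h^2)$. The scalar coefficient in the second is $-1/(m\mathcal N)+O(h)$. Thus

$$
\xi^{(4)}-\xi^{(3)}=\big(1/\mathcal N+O(h),\ \ h\lambda u^+/\mathcal N+O(h^2)\big),
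$$

which gives $\alpha^+$ and $t^+$.

Finally, by (3.4) and (A.3),

$$
\begin{pmatrix}\chi^+\\(c^+)^2\omega^+\end{pmatrix}=\frac1h\Lambda\big(\zeta^{(2)}-Y^{(4)}w^+\big)=\alpha c^2v-\lambda(t^+-t)\Lambda Yv+O(h).
$$

Together with (A.1), this gives $\chi^+$ and $\omega^+$.

All three values of $\rho$ are nonzero for small $h>0$. Moreover,

$$
\xi^{(1)}-\xi^{(2)}=\alpha e_1+O(h),\qquad \xi^{(3)}-\xi^{(2)}=h^2\lambda\alpha(\alpha-c)^2v+O(h^3).
$$

So the three points are affinely independent, and the corresponding directions are linearly independent. ∎

### A.2. Proof of Lemma 3.4

We omit the hats. For $\vartheta\in[0.29,0.30]$, set

$$
\alpha_1=\frac{2(1+\vartheta^2)}{1-\vartheta^3}\in[2.222,\,2.241],\qquad\alpha_2=-\vartheta\alpha_1\in[-0.673,\,-0.644].
$$

Then $\sum_i\alpha_i^2(\alpha_i-2)=0$ identically, and $\hat m=-\vartheta/(1+\vartheta+\vartheta^2)\in(-\frac13,0)$.

The pair is a two-cycle of (3.5) with $\mu_1=0$ if and only if

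$$
\frac1{\alpha_2}-\frac{\alpha_2}{\alpha_1^2(\alpha_1-1)^2}=\mu_0=\frac1{\alpha_1}-\frac{\alpha_1}{\alpha_2^2(\alpha_2-1)^2}.
$$

The left expression minus the right one exceeds $0.06$ at $\vartheta=0.29$ and is below $-0.07$ at $\vartheta=0.30$. So a cycle exists for some intermediate $\vartheta$.

Define

$$
j_1=\frac1{\vartheta^2(\alpha_2-1)^2},\qquad j_2=\frac{\vartheta^2}{(\alpha_1-1)^2},\qquad n_i=4+\frac2{\alpha_i-1}.
$$

The intervals above give

$$
\begin{gathered}
j_1\in[3.96,\,4.40],\qquad j_2\in[0.054,\,0.061],\qquad j_1j_2\in[0.23,\,0.25],\\
n_1\in[5.61,\,5.64],\qquad n_2\in[2.78,\,2.81].
\end{gathered}
$$

In the variables $\log|\alpha_j|$, the Jacobian of the two-step map is

$$
\begin{pmatrix}j_1n_2&-j_1\\1&0\end{pmatrix}\begin{pmatrix}j_2n_1&-j_2\\1&0\end{pmatrix}.
$$

Its determinant is $j_1j_2\in(0,1)$, and its trace is $j_1j_2n_1n_2-j_1-j_2\in(-0.9,0)$. Both eigenvalues therefore lie inside the unit circle.

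For the derivatives of $\Sigma$, put $l_i=d\alpha_i/\alpha_i$ and $p_i=d\mu_0+d\mu_1/(\alpha_i-1)$. Differentiating the cycle equations gives

$$
(1+j_2)l_2-j_2n_1l_1=-\alpha_2p_1,\qquad(1+j_1)l_1-j_1n_2l_2=-\alpha_1p_2 .
$$

The determinant of this system is $\mathcal D=(1+j_1)(1+j_2)-j_1j_2n_1n_2>0$.

We have $d\Sigma=w_1l_1+w_2l_2$, where $w_i=\alpha_i^2(3\alpha_i-4)$, so that $w_1\in[13.1,13.7]$ and $w_2\in[-2.73,-2.4]$. Solving the system gives $\mathcal D\,d\Sigma=k_1p_1-k_2p_2$, with

$$
k_1=|\alpha_2|\big(w_1j_1n_2+w_2(1+j_1)\big)>80,\qquad
k_2=\alpha_1\big(w_1(1+j_2)+w_2j_2n_1\big)\in(0,33).
$$

Consequently,

$$
\mathcal D\,\Sigma_0=k_1-k_2>0,\qquad\mathcal D\,\Sigma_1=\frac{k_1}{\alpha_1-1}+\frac{k_2}{1-\alpha_2}>0 .\qquad∎
$$
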